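\documentclass[10pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\inner}[2]{\left\langle #1,\, #2 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Leave-One-Out Proof of the Lower Bound for\\ Randomized First Order Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that randomized algorithms need $\Omega(L^2B^2/\epsilon^2)$ first order queries to minimize a convex $L$-Lipschitz function to accuracy $\epsilon$ over a ball of radius $B$. The proof deletes one term from a maximum of linear functions, and its only probability estimate is that a fair coin cannot be guessed with probability above one half.
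\end{abstract}

\section{Introduction}
This note concerns the number of oracle queries needed to solve
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^d:\,\norm{x}\le B} f(x)
\end{equation}
for a convex function $f$ that is $L$-Lipschitz in the Euclidean norm. A first order oracle answers a query $x$ with $f(x)$ and a subgradient of $f$ at $x$. A randomized algorithm queries points of the ball, and may eventually halt and output such a point. Each of its decisions is a measurable function of a random seed and the answers so far. A point is $\epsilon$-suboptimal if its value exceeds the minimum \eqref{eq:problem} by at most $\epsilon$, and the algorithm \emph{finds} a point if it queries or outputs it. Let $T$ be the number of queries made by the time an $\epsilon$-suboptimal point is first found, with $T=\infty$ if this never happens.

Subgradient descent achieves $T=O(L^2B^2/\epsilon^2)$ in every dimension. Lower bounds, including ones for randomized algorithms, go back to \citet{NY83}. \citet{WS17} gave a direct proof that $\EE[T]=\Omega(L^2B^2/\epsilon^2)$ in the worst case when $\epsilon<LB/2$ and $d\ge \frac{2L^8B^8}{\epsilon^8}\log\frac{L^4B^4}{\epsilon^4}$. They take a maximum of shifted linear functions with random orthonormal gradients, and show that the gradients are discovered in order. This takes a Gram--Schmidt induction, a proof of conditional rotation invariance, and an estimate for spherical caps.

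The simplest earlier proof that we know of is due to \citet[Section~3]{GKNS21}. It uses the function $\max_j \pm x_j$ with random signs, in dimension $O(L^2B^2/\epsilon^2)$. They sort the coordinates of each query by magnitude to determine which signs the answer reveals, and show inductively that the other signs remain uniform given the transcript. A geometric series then shows that a query reveals at most two new signs on average. \citet[Proposition~III.3]{BGP17} had earlier carried out such an analysis for a string guessing problem, and combined it with Fano's inequality and a reduction to obtain the lower bound.

We keep the function and the oracle of \citet{GKNS21} and replace the analysis. The result is the following form of the theorem of \citet{WS17}. Since $LB/\epsilon>2$, it covers every dimension that theirs does.

\begin{theorem}\label{thm:main}
Let $L,B>0$, $\epsilon\in(0,\frac{LB}{2})$ and $d\ge L^2B^2/\epsilon^2$. For every randomized algorithm there are a convex $L$-Lipschitz function on $\mathbb{R}^d$ and a first order oracle for it such that
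\[
\EE[T]\ \ge\ \frac{3L^2B^2}{8\epsilon^2}.
\]
Moreover, if the algorithm finds an $\epsilon$-suboptimal point with probability at least $p>\frac12$ on every instance, then on some instance its expected total number of queries is at least $(2p-1)\frac{3L^2B^2}{8\epsilon^2}$.
\end{theorem}

The idea is that a term of the maximum whose gradient is never returned could have been deleted without the algorithm noticing. The algorithm can then only guess the sign of that term. To succeed it needs every sign to be right, so each gradient must be returned at least half of the time. This argument never asks what the algorithm has learned from an answer. It therefore needs no conditional distributions, no ordering of the coordinates of a query, and no bound on the information gained per query.

Only this analysis is offered as new, and it has familiar relatives. Deleting an inactive constraint underlies leave-one-out bounds for support vector machines \citep{Vapnik98} and the sampling lemma of \citet{GW01}. Treating hidden signs one at a time and summing is the method of \citet{Assouad83}. A similar count of half the coordinates gives the degree bound for non-clashing teaching of \citet[Section~4]{KSZ19}.

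\section{Proof of Theorem \ref{thm:main}}
Rescaling $f$ to $x\mapsto f(Bx)/(LB)$ and $\epsilon$ to $\epsilon/(LB)$ reduces the theorem to the case $L=B=1$. Let $k$ be the largest integer strictly below $1/\epsilon^2$. Then $4\le k\le d$ and $k\ge 1/\epsilon^2-1\ge 3/(4\epsilon^2)$. For $j=1,\dots,k$, draw $v_j$ uniformly from $\{e_j,-e_j\}$, independently of each other and of the algorithm's seed, and let
\[
f(x)=\max_{1\le j\le k}\inner{x}{v_j}.
\]
This function is convex and $1$-Lipschitz. As its subgradient, the oracle returns the vector $v_j$ of the first term that attains the maximum. All probabilities below are over both the $v_j$ and the seed.

At the unit vector $-\frac{1}{\sqrt k}\sum_j v_j$ the value of $f$ is $-1/\sqrt{k}<-\epsilon$, so every $\epsilon$-suboptimal point has $f(x)<0$. Modify the algorithm so that, as soon as a query receives a negative value, it halts and outputs that query. For the modified algorithm, let $N$ be the number of queries and define the events
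\[
S=\{\text{it halts and outputs a point $x$ with $f(x)<0$}\},
\qquad
R_j=\{\text{the oracle returns $v_j$ at least once}\}.
\]
Then $N\le T$, and $S$ occurs whenever $T<\infty$.

\begin{lemma}\label{lem:loo}
For every $j\le k$, $\ \PP[S\setminus R_j]\le\frac12$.
\end{lemma}
\begin{proof}
Run the modified algorithm a second time, with the same seed, on
\[
f_j(x)=\max_{i\ne j}\inner{x}{v_i},
\]
where the oracle again uses the first maximizing term. Let $y_j$ be the output of this run, or $0$ if it does not halt. The second run does not involve $v_j$, so $y_j$ is independent of $v_j$.

If the first maximizing term of $f$ at a point is not the $j$th, then it is also the first maximizing term of $f_j$ there, and the two oracles give the same value and subgradient. Hence, outside $R_j$, the two runs coincide query by query. On $S\setminus R_j$ they both output $y_j$, and so $\inner{y_j}{v_j}\le f(y_j)<0$. Since $v_j$ is symmetric and independent of $y_j$,
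\[
\PP[S\setminus R_j]\ \le\ \PP\left[\inner{y_j}{v_j}<0\right]\ \le\ \tfrac12. \qedhere
\]
\end{proof}

Each query returns just one of the distinct vectors $v_1,\dots,v_k$, so
\begin{equation}\label{eq:count}
\EE[N]\ \ge\ \sum_{j=1}^k\PP[R_j]\ \ge\ k\left(\PP[S]-\tfrac12\right).
\end{equation}
Either $\EE[T]=\infty$, or else $\PP[S]=1$ and \eqref{eq:count} gives $\EE[T]\ge k/2\ge 3/(8\epsilon^2)$. For the second claim, $\PP[S]\ge p$ and the original algorithm makes at least $N$ queries, so \eqref{eq:count} gives the bound $(2p-1)k/2$. In both cases the expectation is an average over the $2^k$ choices of $v_1,\dots,v_k$, so some fixed choice satisfies the same bound. This proves Theorem~\ref{thm:main}. \qed

\paragraph{Remark (small success probabilities).}
On the way to their theorem, \citet{WS17} show that about $1/(4\epsilon^2)$ queries are needed with probability above $15/16$. We did not need this, but the same argument gives it. Take $k=\lfloor 1/(2\epsilon^2)\rfloor$, so that $k\ge2$, $k>1/(4\epsilon^2)$ and $\gamma:=1/\sqrt k-\epsilon\ge(\sqrt2-1)\epsilon$. In dimension $d\ge km$, fix $k$ disjoint blocks of $m$ coordinates, and independently draw each $v_j$ uniformly from the $2m$ signed basis vectors of block $j$. Every $\epsilon$-suboptimal point has $f(x)\le-\gamma$. Use this condition in place of $f(x)<0$, both in the stopping rule and in $S$. Since $\EE[\inner{y_j}{v_j}^2]\le 1/m$, symmetry and Markov's inequality turn the last line of the lemma into
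\[
\PP[S\setminus R_j]\ \le\ \PP\left[\inner{y_j}{v_j}\le-\gamma\right]\ \le\ \frac{1}{2m\gamma^2}.
\]
If $T<k$, then $S$ occurs and some $R_j$ fails. Thus $\PP[T<k]\le k/(2m\gamma^2)\le 3/(2m\epsilon^4)$, which tends to zero as $m$ grows. It is below $1/16$ for $m=\lceil 25/\epsilon^4\rceil$, and this choice requires only $d\ge 13/\epsilon^6$.

\end{document}
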